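# Sharp Convergence Rates of the Primal-Dual Gradient Flow for Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the long-time behavior of the Arrow-Hurwicz-Uzawa flow for distributed support vector machines (DSVM), with no rank, uniqueness or nondegeneracy assumption. It is proved that the local classifiers converge exponentially from all initial states if and only if the data avoid an explicit resonance of measure zero, even though the slacks and multipliers may oscillate forever. For arbitrary data, the state approaches a quasi-periodic solution at the rate $t^{-2/3}$, and this exponent is optimal. Convergence of the whole state is also characterized. A constant feature and a rescaling of the slacks make it exponential for every dataset. The proofs rest on a rate theorem for the limit orbits of general projected affine monotone flows.

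## I. Introduction

A support vector machine finds a linear classifier by solving a convex quadratic program [2]. When the observations are spread over a network, each node can hold a copy of the classifier, and the copies can be tied together by consensus constraints [3]. Bansode, Bahadure and Singh [1] apply the projected primal-dual gradient flow [4] to this formulation. Their main result, Theorem III.7, asserts that all variables converge to a Karush-Kuhn-Tucker (KKT) point. It gives no rate.

### A. Relevant Literature

Asymptotic convergence of projected primal-dual dynamics is known under strict convexity [5]. In [6], [7], exponential rates are obtained for augmented Lagrangian flows under strong convexity and rank conditions. Ozaslan, Patrinos and Jovanović [8] remove these conditions for a class of problems that includes the hinge loss. They prove semi-global exponential stability of a different flow, built on a proximal augmented Lagrangian.

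Without augmentation or strict convexity, oscillations can persist. Contraction semigroups act isometrically on their limit sets [9]. The closest work to this paper is that of Holding and Lestas [10], who show that the limiting solutions of projected saddle flows solve linear equations on a face of the domain, and deduce convergence criteria. Hauswirth et al. [11] give a related description. The oscillations can be suppressed by augmentation [11] or by compensators [12]. The descriptions in [9]–[11] are qualitative: they do not say how fast an oscillation is approached, or how fast the non-oscillating variables converge.

### B. Motivation and Contribution

The DSVM objective is not strictly convex in the biases and slacks, and the theorem of [1] turns out to be false as stated. One cause is a sign, corrected in Remark 1. The other is a family of undamped modes. For the flow with the corrected sign, the following is proved.

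1. The classifiers converge from all initial states exactly when the problem is nonresonant, and they then converge exponentially (Theorem III.8).
2. The whole state always converges exactly when, in addition, the margin violators at each node are affinely independent. This convergence is also exponential (Theorem III.8).
3. For every dataset, the limit orbit is approached at the rate $t^{-2/3}$, uniformly on bounded sets of initial states. No better uniform rate holds in general (Theorem III.9).
4. After a local reparametrization, the conclusion of [1] holds for every dataset, at an exponential rate (Corollary III.10).

These results follow from Theorem III.5, which adds rates to the description in [10] for affine flows with sign constraints. To the best of my knowledge, such rates were not previously available.

Several standard devices are used: maximally complementary solutions [14], the summability that an interior solution gives to a monotone flow [13], the Slater error bound [15], and Hoffman's bound applied to time averages, in the spirit of [16].

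Section II collects preliminaries. Sections III-A and III-B present the Lagrangian and the dynamics, Section III-C studies the subsystems, and Section III-D studies their interconnection. Section III-E proves the DSVM results, and Section IV concludes.

## II. Preliminaries

### A. Distributed Support Vector Machines

Consider a connected undirected graph with $m$ nodes and Laplacian $L$, which acts blockwise on stacked vectors. The observation $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ is stored at node $j(i)$, and both labels are assumed to occur. Given $c>0$ and scale factors $\kappa_i>0$, the problem is

$$
\begin{aligned}
\min\ &\tfrac12\textstyle\sum_j|w_j|^2+c\sum_i\kappa_i\xi_i\\
\text{s.t. }\ &h_i:=1-\kappa_i\xi_i-y_i(w_{j(i)}^Tx_i+b_{j(i)})\le0,\quad \xi_i\ge0,\\
&Lw=0,\quad Lb=0.
\end{aligned}\tag{1}
$$

The setting of [1] is $c=mC$ and $\kappa\equiv1$. The optimal classifiers do not depend on $\kappa$. Since (1) is a feasible convex quadratic program that is bounded below, it has KKT points. The optimal weight vector $w^*$ is unique.

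### B. Projected Affine Dynamics

Let $M$ be a square matrix with $Q:=-(M+M^T)/2\succeq0$, and let $\mathcal Z=\{z:z_a\ge0\text{ for }a\in I\}$. Consider locally absolutely continuous $z:[0,\infty)\to\mathcal Z$ satisfying, almost everywhere,

$$
\dot z=Mz+q+\lambda,\qquad \lambda_a\ge0,\ \lambda_az_a=0\ \ (a\in I),\qquad\lambda_a=0\ \ (a\notin I).\tag{2}
$$

This is the flow of $Mz+q$ projected on $\mathcal Z$. It has a unique solution from each point of $\mathcal Z$, and $|\dot z|\le|Mz+q|$ [13], [17]. The vector $\lambda$ is called the *reaction*.

Suppose that $\tilde z$ solves (2) with an integrable input $f$ added to the right-hand side. Complementarity gives $(z-\tilde z)^T(\lambda-\tilde\lambda)\le0$, and therefore

$$
|z(t)-\tilde z(t)|\le|z(s)-\tilde z(s)|+\int_s^t|f|,\qquad s\le t.\tag{3}
$$

### C. Auxiliary Results

**(F1)** Fix a finite system of homogeneous linear equations and inequalities. The distance of a point to its solution set is at most a constant times the norm of the violation [18].

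**(F2)** Let $\varpi\in\mathbb R^r$ have algebraic entries that are linearly independent over $\mathbb Q$. There is a constant $K$ such that, for $0<\epsilon\le1$, the curve $t\varpi$ is $\epsilon$-dense in $\mathbb T^r=\mathbb R^r/2\pi\mathbb Z^r$ on every time interval of length $K\epsilon^{-r}$.

Fact (F2) combines two results. Schmidt's theorem [19] gives $|n^T\varpi|\ge \mathrm{const}\cdot|n|^{-\tau}$ for all nonzero $n\in\mathbb Z^r$, for any $\tau>r-1$. Under such an inequality, the time needed for $\epsilon$-density is $O(\epsilon^{-\tau})$ [20, Theorem D]. Take $\tau=r$.

## III. Problem Formulation and Analysis

### A. Lagrangian Formulation

The Lagrangian of (1) is

$$
\mathcal L=\tfrac12|w|^2+\sum_i(c\kappa_i\xi_i+\theta_ih_i-\mu_i\xi_i)+\alpha^TLw+\beta^TLb+\tfrac12w^TLw+\tfrac12b^TLb.
$$

A tuple $(w,b,\xi,\alpha,\beta,\theta)$ is a *KKT point* if it is feasible and

$$
\begin{gathered}
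\big(w_j+(L\alpha)_j,\ (L\beta)_j\big)=\sum_{j(i)=j}\theta_iy_i(x_i,1),\\
0\le\theta_i\le c,\qquad \theta_ih_i=(c-\theta_i)\xi_i=0.
\end{gathered}
$$

It is *strictly complementary* if $\theta_i-h_i>0$ and $c-\theta_i+\xi_i>0$ for all $i$.

Let $\mathcal V$ be the set of *violators*, the indices with $\xi_i>0$ at some KKT point. Let $\mathcal S\supseteq\mathcal V$ be the set of indices with $\theta_i>0$ at some KKT point. Write $\mathcal V_j,\mathcal S_j$ for the parts stored at node $j$. Put $\bar\kappa_i=\kappa_i$ on $\mathcal V$ and $\bar\kappa_i=0$ elsewhere.

**Definition.** The problem is *resonant* if it has a strictly complementary KKT point and there is an $\omega>0$, different from all $\bar\kappa_i$, such that

$$
\sum_{i\in\mathcal S_j}\frac{(x_i,1)}{\omega^2-\bar\kappa_i^2}=(0,1)\qquad\text{for every node }j.\tag{4}
$$

For each possible pair $(\mathcal V,\mathcal S)$, the last component of (4) allows finitely many $\omega$. The other components are then nontrivial linear equations in the features. Hence, for fixed labels, allocation and $\kappa$, the resonant features form a Lebesgue null set.

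### B. Primal-Dual Dynamics

Let $[g]_s^+$ equal $g$ if $s>0$ and $\max(g,0)$ if $s=0$. The projected gradient flow of $\mathcal L$ is

$$
\begin{aligned}
\dot w_j&=-w_j-(Lw)_j-(L\alpha)_j+\textstyle\sum_{j(i)=j}\theta_iy_ix_i, &\dot\alpha&=Lw,\\
\dot b_j&=-(Lb)_j-(L\beta)_j+\textstyle\sum_{j(i)=j}\theta_iy_i, &\dot\beta&=Lb,\\
\dot\xi_i&=[\kappa_i(\theta_i-c)+\mu_i]^+_{\xi_i},\qquad \dot\theta_i=[h_i]^+_{\theta_i}, &\dot\mu_i&=[-\xi_i]^+_{\mu_i}.
\end{aligned}\tag{5}
$$

This has the form (2), with $z^TQz=|w|^2+w^TLw+b^TLb$. Its equilibria are exactly the KKT points, completed by any $\mu_i\in[0,\kappa_i(c-\theta_i)]$. The freedom in $\mu_i$ arises because the projection also enforces $\xi_i\ge0$.

**Remark 1.** The Lagrangian in [1] contains $+\mu_i\xi_i$, which gives $\dot\mu_i=\xi_i$. An equilibrium must then have $\xi=0$, so there is none for nonseparable data. Apart from this sign, (5) with $\kappa\equiv1$ is the flow of [1].

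#### Partitioned dynamics

Until Section III-E, (2) is any system whose equilibrium set $E$ is nonempty. This set is convex, being the zero set of a maximal monotone operator. At an equilibrium the reaction is $\nu=-(Mz+q)$. By averaging, choose $z^\circ\in E$, with reaction $\nu^\circ$, such that the supports of $z^\circ_I$ and $\nu^\circ$ contain those of every other equilibrium. Partition $I$ into

$$
B=\{a\in I:z_a^\circ>0\},\qquad N=\{a\in I:\nu_a^\circ>0\},\qquad D=I\setminus(B\cup N).
$$

A subscript such as $z_N$ means that the other coordinates are set to zero. Every equilibrium satisfies $z_D=\nu_D=0$.

Let $\Pi z=z-z_N$, let $H$ be the range of $\Pi$, and let $A=\Pi M|_H$. The variable $\eta=\Pi(z-z^\circ)$ obeys the *reduced subsystem*

$$
\dot\eta=A\eta+\lambda_D+f,\qquad 0\le\lambda_D\perp\eta_D\ge0,\tag{6}
$$

driven by the *boundary input* $f=\lambda_B+\Pi Mz_N$. Inequality (3) applies to (6) as well.

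Let $U$ be the largest $A$-invariant subspace of $\{u\in H:Qu=0,\ u_D=0\}$, and let $P$ be the orthogonal projection onto $U$. For $u\in U$ one has $A^Tu=-Au$. Thus $P$ commutes with $A$, and $e^{tA}$ is orthogonal on $U$. Define affine functions on $U$ by

$$
g_a(u)=z_a^\circ+u_a\quad(a\in B),\qquad g_a(u)=\nu_a^\circ-(Mu)_a\quad(a\in N),
$$

and put

$$
v(u)=\max\Big\{0,\ \sup_{a,\ t\in\mathbb R}-g_a(e^{tA}u)\Big\},\qquad\Omega=\{z^\circ+u:u\in U,\ v(u)=0\}.
$$

The function $v$ is convex and Lipschitz, so $\Omega$ is closed and convex.

Along a curve $p(t)=z^\circ+e^{tA}u$ with $u\in U$, the vector $\dot p-Mp-q$ is supported on $N$, where its entries are $g_a(e^{tA}u)$. Moreover, $e^{tA}|_U$ returns arbitrarily close to the identity at arbitrarily large times. Hence $p$ solves (2) if and only if $v(u)=0$. Such solutions are quasi-periodic and are called *limit orbits*.

Let $g_0>0$ be a lower bound for the numbers $g_a(0)$. Then $v$ vanishes at $g_0u/(g_0+v(u))$, so

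$$
\operatorname{dist}(z^\circ+u,\Omega)\le|u|\,v(u)/g_0.\tag{7}
$$

### C. Dissipation Analysis of the Subsystems

Fix a solution with $|z(0)-z^\circ|\le R$. By (3), this bound persists. The letter $K$ denotes constants that depend only on the system, $z^\circ$ and $R$. Set

$$
u(t)=P\eta(t),\qquad\sigma(t)=\operatorname{dist}(\eta(t),U),\qquad\rho(t)=\operatorname{dist}(z(t),\Omega),
$$

$$
F(s,t)=\int_s^t\big(|\lambda_B|+(1+\|M\|)|z_N|\big)\ \ge\int_s^t|f|.
$$

#### 1) The reduced subsystem contracts toward $U$

**Proposition III.1.** *For $s\le t$,*

$$
|\eta(t)-e^{(t-s)A}u(s)|\le\sigma(s)+F(s,t),\qquad|u(t)-e^{(t-s)A}u(s)|\le F(s,t).\tag{8}
$$

*There is also a $T_0\ge1$, independent of the solution, such that*

$$
\sigma(t)\le\tfrac12\sigma(s)+F(s,t)\qquad\text{for }t\ge s+T_0.\tag{9}
$$

*Proof.* The curve $e^{(t-s)A}u(s)$ solves (6) with $f=0$, so (3) gives the first bound in (8). The second follows from $\dot u=Au+Pf$, which holds because $P\lambda_D=0$.

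By (3), it suffices to prove (9) for solutions of (6) with $f=0$ and $s=0$. Subtracting $e^{tA}P\eta(0)$ from such a solution gives another one, which stays orthogonal to $U$. By positive homogeneity, we may therefore assume $\eta(t)\perp U$ and $|\eta(0)|=1$. Since $\frac{d}{dt}|\eta|^2=-2\eta^TQ\eta$, the norm is nonincreasing and

$$
\int_0^T|Q\eta|\le K\sqrt T.
$$

Consider the system

$$
A\bar\eta+\bar\lambda=0,\quad Q\bar\eta=0,\quad\bar\eta_D\ge0,\quad\bar\lambda=\bar\lambda_D\ge0,\qquad\bar\eta\in H.
$$

Any solution satisfies $\bar\eta^T\bar\lambda=\bar\eta^TQ\bar\eta=0$. For small $\epsilon>0$, the point $z^\circ+\epsilon\bar\eta$ is then an equilibrium of (2). Indeed, its $B$-coordinates are positive, and its reaction is positive on $N$ and equals $\epsilon\bar\lambda$ off $N$. The choice of $z^\circ$ forces $\bar\eta_D=\bar\lambda=0$.

Apply (F1) to the pair $(\int_0^T\eta,\int_0^T\lambda_D)$. It satisfies the sign constraints, and its residual in the first equation is $\eta(T)-\eta(0)$. Since $\eta_D$ and $\lambda_D$ have nonnegative entries, it follows that

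$$
\int_0^T(|\eta_D|+|\lambda_D|)\le K\sqrt T\qquad(T\ge1).
$$

The seminorm $\eta_0\mapsto\int_0^1(|Qe^{\tau A}\eta_0|+|(e^{\tau A}\eta_0)_D|)\,d\tau$ on $H$ has kernel $U$. It is thus a norm on $H\cap U^\perp$, and variation of constants gives

$$
|\eta(t)|\le K\int_t^{t+1}(|Q\eta|+|\eta_D|+|\lambda_D|).
$$

Summing over $t=0,\dots,T-1$ for an integer $T$ yields $T|\eta(T)|\le K\sqrt T$. Hence $|\eta(t)|\le1/2$ after a fixed time. ∎

#### 2) The boundary input is integrable

**Proposition III.2.** *For all $s\ge0$, $F(s,\infty)\le K\rho(s)$.*

*Proof.* With $\zeta=z-z^\circ$, complementarity gives

$$
\tfrac12\tfrac{d}{dt}|\zeta|^2=-\zeta^TQ\zeta-\lambda^Tz^\circ-z^T\nu^\circ.
$$

Consequently $F(s,t)\le K(|\zeta(s)|-|\zeta(t)|)$. Let $p$ be the limit orbit with $|z(s)-p(s)|=\rho(s)$. Then $|p-z^\circ|$ is constant, and $|z(t)-p(t)|\le\rho(s)$ by (3). So $|\zeta(s)|-|\zeta(t)|\le2\rho(s)$. ∎

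### D. Convergence Rates of the Interconnection

The two estimates are combined in the storage function

$$
W(t)=\sigma(t)+2F(t,\infty).
$$

Since $\sigma\le\rho$, Proposition III.2 gives $W\le K\rho$. By (8), $W$ is nonincreasing. By (9),

$$
\sigma(s)+F(s,s+\ell)\le2\big(W(s)-W(s+\ell)\big)\qquad(\ell\ge T_0).\tag{10}
$$

**Proposition III.3.** *There is a unique limit orbit $p$ with $z(t)-p(t)\to0$. It satisfies $|z(t)-p(t)|\le K\rho(0)$ and $|z(t+1)-p(t+1)|\le2W(t)$ for all $t\ge0$. In particular, $E\subseteq\Omega$.*

*Proof.* By (8), $e^{-tA}u(t)$ has a limit $u_\infty$, and $p(t)=z^\circ+e^{tA}u_\infty$ satisfies

$$
|z(t)-p(t)|\le|z_N(t)|+W(t).\tag{11}
$$

Inequality (10) gives $\sigma\to0$, and hence $W\to0$. The function $z_N$ is Lipschitz and integrable, so it also tends to zero. Thus $z-p\to0$.

Choose $t_l\to\infty$ with $e^{t_lA}|_U$ tending to the identity. Then $z(t_l+t)\to p(t)$, so $p$ solves (2) by continuous dependence on the initial state. It is unique because two limit orbits stay at a constant distance.

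By (3), $|z-p|$ is nonincreasing. The first bound now follows from (11) at time $0$, since $|z_N(0)|\le\rho(0)$. For the second, apply (11) at a time $\tau\in[t,t+1]$ with $|z_N(\tau)|\le F(t,t+1)$. ∎

Now fix a window $[s,s+\ell]$ with $\ell\ge T_0$, and write

$$
\Delta=\sigma(s)+F(s,s+\ell),\qquad\tilde u(t)=e^{(t-s)A}u(s).
$$

The next lemma shows that $W$ must drop whenever the linear motion $\tilde u$ violates a constraint.

**Lemma III.4.**

*(a) $W(s)\le K(\Delta+v(u(s)))$.*

*(b) If $a\in B$, then $g_a(\tilde u(t))\ge-\Delta$ on the window.*

*(c) Let $a\in N$, $0<\epsilon\le1$, and let $\mathcal G\subseteq[s,s+\ell-\epsilon]$ have measure at least $1/\epsilon$. If $g_a(\tilde u)\le-\delta$ on $[t,t+\epsilon]$ for every $t\in\mathcal G$, then $\delta\le(1+\|M\|)\Delta$.*

*Proof.* By (8), $|\eta-\tilde u|\le\Delta$ on the window. Together with $z_a\ge0$, this proves (b).

For (a), choose $\tau\in[s,s+1]$ with $|z_N(\tau)|\le\Delta$. By (7), $\rho(\tau)\le2\Delta+Kv(u(s))$. Proposition III.2 gives $W(s)\le2\Delta+2F(\tau,\infty)\le2\Delta+K\rho(\tau)$.

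For (c), note that $\dot z_a\ge(Mz+q)_a\ge-g_a(\tilde u)-\|M\|(\Delta+|z_N|)$. Thus, for $t\in\mathcal G$,

$$
\epsilon(\delta-\|M\|\Delta)\le z_a(t+\epsilon)+\|M\|\int_t^{t+\epsilon}|z_N|.
$$

Integrating over $\mathcal G$ gives $\epsilon|\mathcal G|(\delta-\|M\|\Delta)\le\Delta$. ∎

Write $\iota=\sqrt{-1}$. A *mode* of frequency $\omega>0$ is a nonzero vector $\hat u$ in the complexification of $U$ with $A\hat u=\iota\omega\hat u$. The function $g_a$ *sees* $\omega$ if its linear part is nonzero on some mode of that frequency. Let $r_a$ be the dimension over $\mathbb Q$ of the span of the frequencies seen by $g_a$. An index $a\in N$ is *redundant* if $g_a=g_{a'}$ for some $a'\in B$.

**Theorem III.5.** *Let $k\ge0$ be an integer. Suppose that $r_a\le k+1$ for all $a\in B$, and $r_a\le k$ for all nonredundant $a\in N$.*

*(a) If $k=0$, then $|z(t)-p(t)|\le Ke^{-\gamma t}\rho(0)$ for some $\gamma=\gamma(R)>0$.*

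*(b) If $k\ge1$ and all frequencies are algebraic numbers, then $|z(t)-p(t)|\le K(1+t)^{-2/(k+1)}$.*

*Proof.* Put $v_a=-\inf_{t\in\mathbb R}g_a(\tilde u(t))$. Redundant indices do not affect $v$ and are ignored.

(a) For $a\in B$, the function $g_a(\tilde u(t))$ has a period that does not depend on the solution. Fix $\ell\ge\max(T_0,2)$ exceeding all these periods. Lemma III.4(b) gives $v_a\le\Delta$. For $a\in N$, the function is constant, and Lemma III.4(c) with $\epsilon=1$ gives $v_a\le K\Delta$. By Lemma III.4(a) and (10),

$$
W(s)\le K\big(W(s)-W(s+\ell)\big).
$$

So $W$ decays geometrically, and Proposition III.3 applies.

(b) Let $0<\epsilon\le1$ and $\ell=K_0\epsilon^{-k-1}$, where the constant $K_0\ge3T_0$ is chosen large below. Indices with $r_a=0$ are treated as in (a).

For any other $a$, let the entries of $\varpi\in\mathbb R^{r_a}$ be a $\mathbb Z$-basis of the group generated by the frequencies that $g_a$ sees. Then $g_a(\tilde u(t))=G(t\varpi)$ for a trigonometric polynomial $G$ on $\mathbb T^{r_a}$ whose second derivatives are bounded by $K$. Let $\psi^*$ minimize $G$. As $\nabla G(\psi^*)=0$,

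$$
G\le-v_a+K\epsilon^2\quad\text{within distance }(2+|\varpi|)\epsilon\text{ of }\psi^*.\tag{12}
$$

By (F2), for large $K_0$ the curve $t\varpi$ is $\epsilon$-dense on every interval of length $\ell/3$. If $a\in B$, Lemma III.4(b) therefore gives $v_a\le\Delta+K\epsilon^2$.

Let $a\in N$, so that $r_a\le k$. Averaging over centers shows that some ball of radius $\epsilon$ contains $t\varpi$ for a set of times $t\in[s,s+\ell/3]$ of measure at least $\ell\epsilon^k/K$. For large $K_0$, this measure is at least $1/\epsilon$. By $\epsilon$-density, a time shift in $[0,\ell/3]$ moves the center of the ball to within $\epsilon$ of $\psi^*$. Let $\mathcal G$ be the shifted set of times. By (12), Lemma III.4(c) applies with $\delta=v_a-K\epsilon^2$.

Thus $v(u(s))\le K(\Delta+\epsilon^2)$. Lemma III.4(a) and (10) now give a constant $\vartheta\in(0,1)$ such that

$$
W(s+\ell)\le\vartheta W(s)+K\ell^{-2/(k+1)}\qquad(s\ge0,\ \ell\ge K_0).
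$$

Choose an integer $J$ with $\vartheta^J\le1/4$, and iterate $J$ times with $\ell=t/J$. For $t\ge JK_0$ this yields

$$
W(2t)\le\tfrac14W(t)+Kt^{-2/(k+1)}.
$$

Since $2^{2/(k+1)}\le2$, the function $t^{2/(k+1)}W(t)$ is bounded by a constant $K$. Proposition III.3 completes the proof. ∎

The polynomial rate is attained when a reaction just touches zero along a limit orbit.

**Proposition III.6.** *Let $\hat u_1,\dots,\hat u_k$ be modes with rationally independent frequencies $\omega=(\omega_1,\dots,\omega_k)$, and put $u_\psi=\operatorname{Re}\sum_le^{\iota\psi_l}\hat u_l$. Suppose that there are $\delta>0$ and a nonempty $N_0\subseteq N$ such that, for all $\psi\in\mathbb T^k$,*

$$
g_a(u_\psi)=\delta\sum_l(1-\cos\psi_l)\quad(a\in N_0),\qquad g_a(u_\psi)>0\quad(a\notin N_0).
$$

*Then, for each large $T$, some solution starting in a fixed bounded set has $\rho(T)\ge K^{-1}T^{-2/(k+1)}$.*

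*Proof.* Averaging over $\psi$ gives $g_a(0)=k\delta$ on $N_0$. For small $\epsilon>0$, let $\bar u(t)=(1+\epsilon)u_{\psi+t\omega}$. Then $g_a(\bar u)>0$ off $N_0$, while on $N_0$

$$
-g_a(\bar u(t))=\Phi(t):=k\delta\epsilon-(1+\epsilon)\delta\sum_l\big(1-\cos(\psi_l+\omega_lt)\big).
$$

The function $\chi(t)=\max_{0\le s\le t}\int_s^t\Phi$ solves $\dot\chi=[\Phi]^+_\chi$. Hence $\tilde z=z^\circ+\bar u+\chi\mathbf 1_{N_0}$ solves (2) with input $-\chi M\mathbf 1_{N_0}$. Its reaction is $\dot\chi-\Phi$ on $N_0$ and $g_a(\bar u)$ on the rest of $N$.

Over an interval of length $\ell$, the integral of $1-\cos(\psi_1+\omega_1t)$ is at least

$$
\ell-\tfrac2{\omega_1}|\sin(\omega_1\ell/2)|\ge K^{-1}\min(\ell,\ell^3).
$$

For small $\epsilon$, the inequality $\int_s^t\Phi>0$ therefore forces $t-s\le K\sqrt\epsilon$. It follows that $\chi\le K\epsilon^{3/2}$.

If $\chi(t)>0$, then $\Phi$ is positive somewhere in $[t-K\sqrt\epsilon,t]$, so every phase $\psi_l+\omega_lt$ is within $K\sqrt\epsilon$ of $2\pi\mathbb Z$. For fixed $t$, these $\psi$ have measure at most $K\epsilon^{k/2}$. By Fubini's theorem, some $\psi$ satisfies $\int_0^T\chi\le KT\epsilon^{(k+3)/2}$.

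The Lipschitz function $z\mapsto v(P(z-z^\circ))$ vanishes on $\Omega$. At $\tilde z(T)$ it equals $k\delta\epsilon$, because $t\omega$ is dense in $\mathbb T^k$. By (3), the solution with $z(0)=\tilde z(0)$ satisfies

$$
\rho(T)\ge K^{-1}\epsilon-KT\epsilon^{(k+3)/2}.
$$

Take $\epsilon$ to be a small multiple of $T^{-2/(k+1)}$. ∎

**Remark 2.** Theorem III.5(b) applies to the saddle flow of every solvable convex quadratic program with rational coefficients, with $k$ at most half the dimension of the state. Its exponent is optimal for every $k$. To see this, let $\omega_1,\dots,\omega_k$ be square roots of distinct primes, and apply Proposition III.6 with $z^\circ=0$ and $\delta=1$ to

$$
\dot X_l=\omega_lY_l-Z,\qquad\dot Y_l=-\omega_lX_l,\qquad\dot Z=\big[\textstyle\sum_lX_l-k\big]^+_Z.
$$

### E. Stability Analysis of the DSVM Dynamics

**Lemma III.7.** *In a mode of (5), the components $\hat w,\hat\alpha,\hat\beta,\hat\mu$ vanish, and all biases equal a common number $\hat b$.*

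*(a) The modes of frequency $\omega$ with $\hat b=0$ are exactly the nonzero vectors supported on the pairs $(\xi_i,\theta_i)$ with $i\in\mathcal V$, $\kappa_i=\omega$, such that $\hat\theta_i=\iota\hat\xi_i$ and $\sum_{i\in\mathcal V_j}y_i\hat\theta_i(x_i,1)=0$ for every $j$.*

*(b) A mode of frequency $\omega$ with $\hat b\ne0$ exists if and only if the problem is resonant with this $\omega$.*

*Proof.* A mode is a nonzero vector with $\hat u_{N\cup D}=0$ and $Q\hat u=0$ that satisfies $M\hat u=\iota\omega\hat u$ in all rows outside $N$.

The condition $Q\hat u=0$ gives $\hat w=0$ and equal biases. The $\alpha$ and $\beta$ rows then give $\hat\alpha=\hat\beta=0$. The coordinate $\xi_i$ is in $B$ exactly when $i\in\mathcal V$, and $\theta_i$ is in $B$ exactly when $i\in\mathcal S$. So $\hat\xi$ is supported on $\mathcal V$ and $\hat\theta$ on $\mathcal S$. The coordinate $\mu_i$ has reaction $\xi_i^\circ$, so it is in $N$ exactly when $i\in\mathcal V$. For the other $i$, its row reads $\iota\omega\hat\mu_i=-\hat\xi_i=0$. Thus $\hat\mu=0$.

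The $w$ and $b$ rows, together with the $\xi$ and $\theta$ rows in $B$, are equivalent to

$$
\begin{gathered}
\iota\omega\hat\xi_i=\bar\kappa_i\hat\theta_i,\qquad(\omega^2-\bar\kappa_i^2)\hat\theta_i=\iota\omega y_i\hat b\qquad(i\in\mathcal S),\\
\sum_{i\in\mathcal S_j}y_i\hat\theta_i(x_i,1)=\iota\omega\hat b\,(0,1)\qquad\text{for all }j.
\end{gathered}\tag{13}
$$

It remains to impose the $\xi$ and $\theta$ rows in $D$, all of which have $i\notin\mathcal V$. If $\hat b=0$, they follow from (13), and (a) is proved.

Suppose that no KKT point is strictly complementary. Then some $i\notin\mathcal V$ has either $\theta_i^\circ=h_i^\circ=0$, or $\xi_i^\circ=0$ and $\theta_i^\circ=c$. In the first case the coordinate $\theta_i$ is in $D$, and its row gives $\hat b=0$. In the second case $\xi_i$ is in $D$, its row gives $\hat\theta_i=0$, and (13) gives $\hat b=0$.

Suppose instead that a strictly complementary KKT point exists. Completing it by $\mu_i=\kappa_i(c-\theta_i)/2$ shows that $D=\emptyset$. Then (13) is the only condition, and it is solvable with $\hat b\ne0$ exactly when $\omega$ differs from all $\bar\kappa_i$ and (4) holds. ∎

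**Theorem III.8.** *The following are equivalent for (5):*

1. *The problem is nonresonant.*
2. *The classifiers $(w_j(t),b_j(t))$ converge for every initial state.*
3. *There is a $\gamma>0$ such that every solution has an equilibrium $z^*$ and a limit orbit $p$ with*

$$
|z(t)-p(t)|\le Ke^{-\gamma t}\operatorname{dist}(z(0),E),\tag{14}
$$

*where $p$ differs from $z^*$ only in the pairs $(\xi_i,\theta_i)$, $i\in\mathcal V$, which rotate about their equilibrium values with angular frequency $\kappa_i$. The constant $K$ is uniform on bounded sets of initial states.*

*In that case all classifiers converge exponentially to one optimal classifier.*

*Moreover, the whole state converges for every initial state if and only if the problem is nonresonant and, at each node, any violators that share a value of $\kappa_i$ have affinely independent feature vectors. Then (14) holds with $p\equiv z^*$.*

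*Proof.* Clearly 3 implies 2. Since all $g_a(0)$ are positive, the real part of any sufficiently small mode generates a limit orbit. By Lemma III.7(b), a resonant problem thus has a solution with an oscillating bias. Hence 2 implies 1.

Assume 1, so that all modes are as in Lemma III.7(a). Each $g_a$ with $a\in B$ sees at most one frequency. A coordinate $\mu_i$ in $N$ is redundant, because its function is $\xi_i^\circ+u_{\xi_i}$. A coordinate $\xi_i$ or $\theta_i$ in $N$ has $i\notin\mathcal V$, and its row of $M$ vanishes on every mode with $\hat b=0$. So Theorem III.5(a) applies and gives (14), with $\gamma$ depending on $R$.

The time average $z^*$ of $p$ lies in the closed convex set $\Omega$ and is fixed by the linear motion. It is therefore an equilibrium, and Lemma III.7(a) gives the form of $p$.

Next, $\gamma$ can be chosen independently of $R$. The sums $\sum_j\alpha_j$ and $\sum_j\beta_j$ are conserved. Shifting all $\alpha_j$, or all $\beta_j$, by a common amount preserves the dynamics, $E$ and $\Omega$, so both sums may be taken to be zero. On this subspace $E$ is bounded: $w^*$ is unique, the optimal biases are bounded because both labels occur, and the equilibrium conditions bound the remaining variables. The set $\Omega$ is bounded there too, since $\theta_i\ge0$ limits the radii of the rotations to $c$. All solutions from a given bounded set come within distance $1$ of $\Omega$ by a common time. Restarting the estimate at that time, from this fixed bounded neighborhood, proves 3.

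Finally, all solutions converge exactly when all limit orbits are constant, that is, when there are no modes. Lemma III.7 turns this into the stated condition. ∎

**Remark 3.** Let $\kappa\equiv1$. The conclusion of [1] fails, even with the corrected sign, as soon as one node stores more than $d+1$ violators. For nonresonant data a KKT point can still be recovered. Indeed $p(t)+p(t+\pi)=2z^*$, so $\frac12(z(t)+z(t+\pi))$ converges exponentially to $z^*$.

**Theorem III.9.** *Let $\kappa\equiv1$. For every dataset, each solution of (5) satisfies*

$$
|z(t)-p(t)|\le K(1+t)^{-2/3},
$$

*where $p$ is a limit orbit on which all $w_j$ equal $w^*$ and all biases agree. The constant $K$ is uniform on bounded sets of initial states.*

*On every connected graph, there are a dataset, a penalty $c$ and a bounded set of initial states over which $\sup|z(T)-p(T)|\ge K^{-1}T^{-2/3}$ for all large $T$.*

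*Proof.* By Lemma III.7, a frequency is either $1$ or a solution of (4). The last component of (4) implies a monic quadratic equation in $\omega^2$ with integer coefficients. Hence there are at most three frequencies, all algebraic, and at most two of them carry a mode with $\hat b\ne0$. As in the preceding proof, the nonredundant indices in $N$ see only those two. Theorem III.5(b) applies with $k=2$.

For the lower bound, take $d=1$ and $c=1/2$, and give each node the five observations

$$
(1,1),\quad(-1,-1),\quad(\tfrac12,1),\quad(-\tfrac12,-1),\quad(1+2\delta,1).
$$

A strictly complementary KKT point is given at every node by

$$
w_j=1,\quad b_j=\alpha_j=\beta_j=0,\quad\theta=(\tfrac14,\tfrac14,\tfrac12,\tfrac12,0),\quad\xi=(0,0,\tfrac12,\tfrac12,0).
$$

With $\mu_i=(c-\theta_i)/2$, it can serve as $z^\circ$. Condition (4) becomes $2/(\omega^2-1)+2/\omega^2=1$, or $\omega^4-5\omega^2+2=0$. The positive roots satisfy $\omega_1/\omega_2+\omega_2/\omega_1=5/\sqrt2$, so they are rationally independent.

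Normalize the two modes by $\hat b=-\delta$. Let $N_0$ consist of the $\theta$-coordinates of the fifth observations. On $N_0$,

$$
g_a(u_\psi)=2\delta-\delta\cos\psi_1-\delta\cos\psi_2.
$$

Every other index has $g_a(0)\ge1/8$, while $u_\psi=O(\delta)$. For small $\delta>0$, Proposition III.6 applies with $k=2$. ∎

**Corollary III.10.** *Take any dataset. Append a coordinate equal to $1$ to every feature vector, and let each node choose pairwise distinct factors $\kappa_i$. Then the optimal classifiers are unchanged, every equilibrium of (5) is Lyapunov stable, and every solution converges to an equilibrium $z^*$ with*

$$
|z(t)-z^*|\le Ke^{-\gamma t}\operatorname{dist}(z(0),E).
$$

*Here $\gamma>0$ is independent of the initial state, and $K$ is uniform on bounded sets.*

*Proof.* The new weight enters the margin constraints only through its sum with the bias. Since it is penalized and the bias is not, it vanishes at the optimum.

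The new component of (4) requires $\sum_{i\in\mathcal S_j}(\omega^2-\bar\kappa_i^2)^{-1}$ to be $0$, and the last component requires it to be $1$. So the problem is nonresonant. No two violators at a node share a factor, and Theorem III.8 gives the estimate. Stability follows from (3). ∎

**Remark 4.** The constant $K$ cannot be uniform over all initial states, because $\dot\xi_i\ge-\kappa_ic$ and the optimal slacks are bounded.

## IV. Conclusions

The primal-dual flow for distributed support vector machines need not converge to a KKT point, but its classifiers converge exponentially unless the data are resonant. For arbitrary data, the limit orbit is approached at the optimal uniform rate $t^{-2/3}$. A constant feature and distinct slack scales give exponential convergence of all variables for every dataset, without further augmentation. The constants depend on the data and are not explicit, and their dependence on the size of the network is left open.
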